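\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem}

\newcommand{\ST}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}

\title{Identifying rewards without a known model of rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning infers a reward by assuming how an agent discounts the future and how it turns values into choices. We show that these can be learned along with the reward. Two agents share an unknown reward. Each has an unknown discount factor and an unknown nonparametric behavioral model, from a class containing regularized, random utility and Boltzmann-rational agents. If the state space is a cube of dimension at least the number of actions, their policies in two generic environments determine both discount factors. They also determine the reward, and the behavioral models on their observed range, up to an unavoidable positive scale and additive constants. On $n$ states with at least three actions, we prove a stable version for small random perturbations of any two environments. Under smoothness and an observable coverage condition, the error is below any prescribed power of $1/n$, and polynomially many samples and linear programs suffice. The conditions on the dimension and on the number of actions are sharp. This removes the known regularizer and discount factors from the identification theory of \citet{cao}.
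\end{abstract}

\section{Introduction}

An observer who wants to know what an agent values must interpret its actions through some model of how they are chosen. In the inverse control problem of \citet{kalman}, the model is exact optimality. \citet{russell} brought the question to machine learning, where it is now common to assume that the agent maximizes an entropy-regularized reward. Economists, following \citet{rust87}, reach the same equations by adding Gumbel shocks to payoffs.

Even within this model, one policy does not determine the reward. \citet{cao} showed that two policies, from sufficiently different environments, determine it up to a constant. Their observer must know the discount factors and the regularizer. These are hardly easier to know than the reward, and errors in them lead to errors in the reward \citep{hong,skalse}. The difficulty is fundamental. \citet{rust94} and \citet{magnac} showed that choices alone do not identify the discount factor or the law of the shocks. \citet{armstrong} showed that a policy cannot be uniquely split into a reward and a planner. If we want rewards in order to predict behavior after a change of environment \citep{lucas}, we need to know how much of the model can be learned from data.

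In this paper, we show that two environments are generically enough to learn the reward, the discount factors and the agents' models of choice together. We assume that the agents share a reward and plan recursively, and that each applies one rule in all states to turn action values into a choice and a continuation value. The rules are unknown functions, and may differ between the agents. We impose no parametric form on the reward and no action of known payoff. On a continuous state space identification is exact, provided the dimension is at least the number of actions (Theorem~\ref{thm:cube}). In lower dimension it fails on an open set of environments.

We further treat the finite state spaces of \citet{cao}. Here exact nonparametric identification is impossible, but the ambiguity disappears quickly as the number of states $n$ grows. After a small random perturbation of any two environments, every sufficiently smooth explanation of the data is within $n^{-\nu}$ of the truth, for any prescribed $\nu$, wherever the observed policies give adequate coverage (Theorem~\ref{thm:stable}). This survives estimation error and yields an algorithm (Corollary~\ref{cor:alg}). For analytic families with nearly $n/2$ parameters per agent, identification is again exact (Theorem~\ref{thm:exact}). These finite results need two environments when there are at least three actions, and three environments for binary choice. Neither number can be lowered.

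\section{Background on reinforcement learning}

We first describe the forward problem, in a form which covers the usual models of noisy behavior.

\subsection{Markov decision processes with a general behavioral model}

\paragraph{The environment.} The state space $\ST$ is finite, or is a cube in Section~\ref{sec:cube}. The actions are $1,\dots,m$, with $m\ge2$, and a reward is a bounded function $f:\ST\to\rn^m$. For a transition kernel $\T$ and a function $v$ on $\ST$, the vector $\T v(s)\in\rn^m$ lists the expected value of $v$ at the next state under each action.

We write $\Delta$ for the set of strictly positive probability vectors on the actions. When taking derivatives or volumes, we view $\Delta$ as an open subset of $\rn^{m-1}$ by dropping the last coordinate. The all-one vector is $\one$, the maximum norm is $|\cdot|$, and $\osc v=\sup v-\inf v$.

\paragraph{The agent.} Faced with action values $x\in\rn^m$, the agent draws its action from $\sigma(x)$ and values the situation at $G(x)$.

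\begin{defn}\label{def:model}
A \emph{behavioral model} is a pair $G:\rn^m\to\rn$, $\sigma:\rn^m\to\Delta$ such that:
\begin{enumerate}[label=(\roman*)]
\item $G$ is nondecreasing in each coordinate, $G(x+t\one)=G(x)+t$ and $\sigma(x+t\one)=\sigma(x)$;
\item $\sigma$ is onto, and $\langle\sigma(x)-\sigma(y),x-y\rangle>0$ unless $x-y\in\rn\one$;
\item both $\sigma$ and the \emph{advantage map} $\psi:\Delta\to\rn^m$, defined by $\psi(\sigma(x))=x-G(x)\one$, are locally Lipschitz.
\end{enumerate}
\end{defn}

By (i), $G$ is $1$-Lipschitz. For a discount factor $\gamma\in(0,1)$, the contraction principle therefore gives a unique bounded solution of
\begin{equation}\label{eq:bellman}
Q=f+\gamma\T V,\qquad V(s)=G(Q(s)),\qquad \pi(s)=\sigma(Q(s)).
\end{equation}
We call $V$ the agent's value function and $\pi$ its policy.

Entropy regularization is the case $\psi(p)=\lambda\log p$. Any steep $C^2$ regularizer $\Omega$ with positive definite Hessian gives a behavioral model, with $G(x)=\max_p\{\langle p,x\rangle-\Omega(p)\}$ and $\sigma=\nabla G$ \citep{geist}. So do regular additive random utility models, such as probit and nested logit. We do not require $\sigma=\nabla G$. In particular, we allow the Boltzmann-rational agent \citep{ramachandran}, for whom $G$ is the maximum and $\sigma$ is the softmax.

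The following lemma is the inversion of \citet{hotz} and \citet{arcidiacono}. For entropy regularization it is Theorem~1 of \citet{cao}.

\begin{lem}\label{lem:inversion}
A policy $\pi:\ST\to\Delta$ and a bounded function $V$ solve \eqref{eq:bellman} if and only if
\[
\psi(\pi(s))=f(s)+\gamma\T V(s)-V(s)\one\qquad\text{for all }s.
\]
\end{lem}
\begin{proof}
Necessity is the definition of $\psi$. For sufficiency, apply $G$ and $\sigma$ to both sides, and use $G(\psi(p))=0$ and $\sigma(\psi(p))=p$.
\end{proof}

Two observations show what we can hope to identify.
\begin{itemize}
\item For $\kappa>0$, $b\in\rn^m$ and $c\in\rn$, the substitution
\begin{equation}\label{eq:symmetry}
f\mapsto\kappa f+b,\qquad\psi\mapsto\kappa\psi+b+c\one
\end{equation}
gives another agent with the same policy in every environment. It changes the unit of reward, and trades a fixed taste for each action against a fixed bias towards it.
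\item Since $V(s)-G(f(s))$ lies between $\gamma\inf V$ and $\gamma\sup V$, we have
\begin{equation}\label{eq:osc}
\osc V\ge\tfrac12\osc(G\circ f).
\end{equation}
If $G\circ f$ is constant, then so is $V$, and the policy is $\sigma\circ f$ whatever the environment and discount factor. We must exclude this case.
\end{itemize}

\section{Analysis of the inverse problem}

We observe $K$ agents with a common reward $f$. Agent $i$ has discount factor $\gamma_i$ and behavioral model $(G_i,\sigma_i)$, with advantage map $\psi_i$. It acts under the kernel $\T_i$, and $(Q_i,V_i,\pi_i)$ denotes the solution of \eqref{eq:bellman}. The observer is given the kernels $\T_i$ and the policies $\pi_i$. One agent observed in $K$ environments is a special case.

\begin{defn}
An \emph{$\eps$-explanation} consists of a reward $\tilde f$ and, for each $i$, a number $\tilde\gamma_i\in(0,1]$ and functions $\phi_i$, $v_i$, such that
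\begin{equation}\label{eq:explanation}
\big|\phi_i(\pi_i(s))-\tilde\gamma_i\T_iv_i(s)+v_i(s)\one-\tilde f(s)\big|\le\eps\qquad\text{for all }i,s.
\end{equation}
It is \emph{exact} if $\eps=0$.
\end{defn}

By Lemma~\ref{lem:inversion}, any competing group of agents with a common reward and the observed policies gives an exact explanation. When $K=1$, every choice of $(\tilde\gamma_1,\phi_1,v_1)$ is part of one.

Our proofs have two stages. We first show that $v_i$ must be an affine function of $V_i$. The next identity then removes the kernels from the problem, and we show that its two error terms are constant.

\begin{lem}\label{lem:algebra}
Suppose $v_i-\alpha_iV_i$ is constant, and put
\[
\kappa_i=\alpha_i\tilde\gamma_i/\gamma_i,\qquad\mu_i=\alpha_i-\kappa_i,\qquad H_i=\phi_i-\kappa_i\psi_i.
\]
Then $\kappa_i(\gamma_i-\tilde\gamma_i)=\tilde\gamma_i\mu_i$ and, for some $c_i\in\rn$,
\[
\phi_i(\pi_i)-\tilde\gamma_i\T_iv_i+v_i\one=\kappa_if+H_i(\pi_i)+\mu_iV_i\one+c_i\one.
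\]
\end{lem}
\begin{proof}
Both claims follow from $\tilde\gamma_i\alpha_i=\kappa_i\gamma_i$. For the second, substitute $\gamma_i\T_iV_i=\psi_i(\pi_i)+V_i\one-f$.
\end{proof}

\paragraph{Further literature.} \citet{rolland} express the condition of \citet{cao} as a rank condition. \citet{schlaginhaufen} make it quantitative for a general known regularizer. \citet{villin} choose environments adaptively, and \citet{liu} count the environments needed in dynamic games with a known shock law. Unknown discount factors are studied by \citet{abbring}, \citet{yao} and \citet{hao}, in each case with a known behavioral model.

In the other direction, \citet{norets} leave the shock law free in binary choice on finitely many states, and obtain identified sets. \citet{aguirregabiria}, \citet{blevins}, \citet{chen} and \citet{buchholz} identify shock laws using additional structure on payoffs or on the state variables. \citet{shah} try to learn a demonstrator's biases experimentally. \citet{rawat} survey both fields. To our knowledge, no earlier result identifies an unrestricted reward together with the discount factor and a nonparametric behavioral model from a fixed number of environments.

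Several of our tools are borrowed. Subtracting two instances of \eqref{eq:explanation} removes the reward, much as fixed effects are removed from panel choice models \citep{manski}. Our random environments follow the smoothed analysis of \citet{spielman}. Lemma~\ref{lem:values} adapts the net argument for tall random matrices \citep{litvak}. The interpolation step in Theorem~\ref{thm:stable} is a sampling inequality of the kind in \citet{wendland}. Lemma~\ref{lem:hilbert} uses the coefficient count associated with the thirteenth problem of \citet{hilbert}.

\subsection{An obstruction}

If no action distribution is ever observed twice, a free behavioral model can absorb any small change in the reward or the discount factors.

\begin{prop}\label{prop:obstruction}
Let all agents have the advantage map $\psi=\log$. Suppose either that $\ST$ is finite and $(i,s)\mapsto\pi_i(s)$ is injective, or that $\ST$ is a cube, $f$ and the transition densities are smooth, and this map is a smooth embedding. Take any (smooth) $g:\ST\to\rn^m$ and any $r_i\in\rn$. For all small $t$, the same policies arise from the reward $f+tg$, the discount factors $\gamma_i+tr_i$ and a common smooth behavioral model.
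\end{prop}
\begin{proof}
Choose a smooth, compactly supported $Z:\Delta\to\rn^m$ with $Z(\pi_i(s))=g(s)+r_i\T_iV_i(s)$. By Lemma~\ref{lem:inversion}, with the value functions unchanged, it is enough to show that $\psi+tZ$ is an advantage map.

For small $t$, the map $\Theta(x)=x+tZ(\sigma(x))$ is a diffeomorphism which commutes with shifts along $\one$. It is the identity outside a set which is compact modulo these shifts. The entries of $\nabla G$ are positive, and the derivative of $\sigma$ is positive definite on $\one^\perp$. By compactness, the same holds for $G\circ\Theta^{-1}$ and $\sigma\circ\Theta^{-1}$ when $t$ is small. This pair is then a behavioral model, and its advantage map at $\sigma(x)$ is $\Theta(x)-G(x)\one=(\psi+tZ)(\sigma(x))$.
\end{proof}

\begin{rmk}
Two agents must also face different kernels. If $\T_1=\T_2$, any $\tilde\gamma_1\ne\tilde\gamma_2$ explains the data with $\phi_i=\psi_i$: solve $v_1-v_2=V_1-V_2$ and $\tilde\gamma_1v_1-\tilde\gamma_2v_2=\gamma_1V_1-\gamma_2V_2$.
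\end{rmk}

\section{Finite state results}

Let $|\ST|=n\ge3$. Eliminating $\tilde f$ from \eqref{eq:explanation} leaves $(K-1)mn$ equations for the $Kn$ values $v_i(s)$. We assume there is a surplus of equations, that is,
\begin{equation}\label{eq:count}
(K-1)(m-1)\ge2.
\end{equation}
We will show that this surplus determines the behavioral models.

\subsection{Perturbed environments}

Fix $m$, $K$, the agents' discount factors and behavioral models, and a constant $B\ge1$. The reward may be any function with $|f(s)|\le B$ and $\osc(G_i\circ f)\ge n^{-B}$ for all $i$. Take arbitrary kernels $\bar\T_i$, which may coincide, and any $\eta\in[n^{-B},1]$. The agents act under
\begin{equation}\label{eq:perturb}
\T_i(\cdot|s,a)=(1-\eta)\bar\T_i(\cdot|s,a)+\eta\,\xi_{i,s,a},
\end{equation}
where the $\xi_{i,s,a}$ are independent and uniform on the simplex of distributions on $\ST$. For $\eta=1$, this is normalized Lebesgue measure on kernels.

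All values are bounded by $R=\max_i(B+|G_i(0)|)/(1-\gamma_i)$, so all action values lie in $X=[-B-R,B+R]^m$. Fix a compact convex set $D\subset\Delta$ containing every $\sigma_i(X)$. Write $D$ as a finite union of \emph{cells} $D_j$, which are compact convex sets with nonempty interior and may overlap. For a continuous $\phi:D\to\rn^m$, let $\|\phi\|_{C^\beta}$ be the largest modulus of a partial derivative, of order at most $\beta$, of its restriction to a cell. We assume $\|\psi_i\|_{C^\beta}<\infty$ for every integer $\beta$. This holds for all smooth models. It holds for Boltzmann-rational agents if we divide $D$ according to the most likely action.

Throughout this section, $C$ denotes a constant depending only on the fixed objects. We write $L$ for a quantity $Cn^{r}$, where $r$ depends only on $m,K,B$. Both may increase from line to line.

Let $\mathcal W=\{w\in\rn^n:\osc w\ge n^{-B}/4\}$. By \eqref{eq:osc}, this contains every $V_i$. We put
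\[
x_{i,s}(w)=f(s)+\gamma_i\T_iw(s).
\]

\begin{lem}\label{lem:density}
Fix $w\in\mathcal W$, and $u\ne0$ orthogonal to $w$ and to the constants. Then $x_{i,s}(w)$ has a density bounded by $L$, and $(x_{i,s}(w),\T_iu(s))$ has a density on $\rn^{2m}$ bounded by $L\|u\|_2^{-m}$.
\end{lem}
\begin{proof}
The uniform law on the simplex is log-concave. On the orthogonal complement of the constants, its covariance is the identity divided by $n(n+1)$. Marginals of log-concave laws are log-concave, and a log-concave density on $\rn$ or $\rn^2$ with identity covariance is bounded by an absolute constant \citep[Theorem~5.14]{lovasz}. The part of $w$ orthogonal to the constants has Euclidean length at least $\frac12\osc w$. Rescaling, and multiplying over the $m$ independent rows, gives both bounds.
\end{proof}

The true value function depends on every row of the kernel, so policies at different states are not independent. They nevertheless satisfy a product bound.

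\begin{lem}\label{lem:joint}
For any $i$, any $I\subset\ST$ and any compact sets $E_s\subset D\times[-R,R]$,
\[
\PP\big((\pi_i(s),V_i(s))\in E_s\text{ for all }s\in I\big)\le\prod_{s\in I}\big(L\vol E_s\big).
\]
\end{lem}
\begin{proof}
We drop the index $i$. The Lipschitz map $(p,t)\mapsto\psi(p)+t\one$ sends $(\pi(s),V(s))$ to $Q(s)$, and increases volumes by at most a constant factor. It is therefore enough to prove the bound for the events $Q(s)\in E_s$, with $E_s\subset\rn^m$ compact.

Condition on the transitions from all states outside $I$. For $y\in\rn^I$, let $W(y)$ be the unique vector which equals $y$ on $I$ and satisfies the Bellman equation outside $I$. By contraction, $|W(y)-W(y')|\le|y-y'|$. Also $V=W(V|_I)$.

Let $0<\rho\le n^{-B}/8$, and let $E_s^\rho$ be the closed $\rho$-neighborhood of $E_s$. Suppose the event occurs, and choose $y\in(\rho\mathbb Z)^I$ within $\rho$ of $V|_I$. Then $W(y)\in\mathcal W$, by \eqref{eq:osc}, and
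\[
x_s(W(y))\in E_s^\rho\cap\{x:|G(x)-y_s|\le2\rho\}\qquad\text{for all }s\in I.
\]
For fixed $y$ with $W(y)\in\mathcal W$, these events are independent. By Lemma~\ref{lem:density}, each has probability at most $L$ times the volume of its set. A given $x$ satisfies $|G(x)-y_s|\le2\rho$ for at most five values of $y_s$. Summing over $y$ gives the bound $\prod_s(5L\vol E_s^\rho)$, and we let $\rho\to0$.
\end{proof}

We will apply this to neighborhoods of level sets.

\begin{lem}\label{lem:level}
Let $g$ be a real $C^2$ function on $D_j\times[-R,R]$, with second partial derivatives bounded by $A\ge1$, and let $0<\delta\le1$. The set where $|g|\le\eps$ and $\max_l|\partial_lg|\ge\delta$ has volume at most $CA\eps/\delta^2$.
\end{lem}
\begin{proof}
Fix $l$. A line in the $l$th coordinate direction meets the domain in an interval. Cut this into at most $CA/\delta$ pieces of length at most $\delta/(2A)$. If $|\partial_lg|\ge\delta$ somewhere on a piece, then $g$ is monotone there with slope of modulus at least $\delta/2$. The part of that piece where $|g|\le\eps$ has length at most $4\eps/\delta$. Now integrate over the lines and sum over $l$.
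\end{proof}

We can now carry out the first stage. Let $\mathcal F$ be a set of functions with $\|\phi\|_{C^2}\le1$, and let $N(\eps)$ be the smallest size of an $\eps$-net in $\mathcal F$ for $\|\cdot\|_{C^1}$. Call an explanation \emph{bounded} if $\phi_i\in\mathcal F$, $\tilde\gamma_i\ge1/B$ and $\osc v_i\le1$ for all $i$.

\begin{lem}\label{lem:values}
Let $0<\eps\le1/2$ and $\tau>0$. Outside an event of probability at most
\[
N(\eps)^K\,(L/\eps)^{3K+1}\,(L\eps/\tau)^n,
\]
every bounded $\eps$-explanation admits numbers $|\alpha_i|\le L$ with $\osc(v_i-\alpha_iV_i)\le\tau$ for all $i$.
\end{lem}
\begin{proof}
We take a union bound over both the true and the competing value functions. The Bellman equations will offset the cost of the former.

Fix an $\eps$-net in $\mathcal W\cap[-R,R]^n$, for the maximum norm, of size at most $(C/\eps)^n$. Given a bounded explanation, choose $w_i$ in this net within $\eps$ of $V_i$. Write
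\[
v_i=\alpha_iw_i+u_i+\text{constant},
\]
with $u_i$ orthogonal to $w_i$ and to the constants. Then $|\alpha_i|\le L$ and $\|u_i\|_2\le\sqrt n$. Let $t_i$ be the least element of $\{1,2,4,\dots\}$ with $\|u_i\|_2\le t_i\eps$. We have $\osc(v_i-\alpha_iV_i)\le Lt_i\eps$, so the conclusion can fail only if $\max_it_i\ge\tau/(L\eps)$.

There are at most $(2+\log_2(\sqrt n/\eps))^K\le L/\eps$ possible vectors $(t_i)$. Fix one, and relabel so that $t_1\ge\dots\ge t_K$. It remains to show that a bounded explanation with this vector exists with probability at most
\begin{equation}\label{eq:target}
N(\eps)^K(L/\eps)^{3K}(L/t_1)^n.
\end{equation}

By \eqref{eq:explanation}, there are constants $c_i$ such that, for each $s$, the $K$ vectors
\[
\phi_i(\pi_i(s))-\tilde\gamma_i\T_i(\alpha_iw_i+u_i)(s)+\big(\alpha_iw_i(s)+u_i(s)+c_i\big)\one
\]
are within $2\eps$ of one another. All terms other than $c_i$ are bounded by $L$. After subtracting $c_1$ from each $c_i$, we may therefore assume $|c_i|\le L$.

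Round each $\phi_i,\tilde\gamma_i,\alpha_i,c_i$ to an $\eps$-net of its range. This has at most $N(\eps)^K(L/\eps)^{3K}$ outcomes. We round $u_i$ within the orthogonal complement of $w_i$ and the constants. If $t_i>1$, use a Euclidean $\eps$-net in the shell $t_i\eps/2<\|u\|_2\le t_i\eps$, with at most $(3t_i)^n$ points. If $t_i=1$, use one fixed vector of length $\eps$. In either case, the rounded vector has length at least $t_i\eps/2$. We keep the same names for the rounded objects.

Put $x_{i,s}=x_{i,s}(w_i)$, which lies in $X$ and is within $\eps$ of $Q_i(s)$. Thus $\sigma_i(x_{i,s})$ is within $C\eps$ of $\pi_i(s)$, while $\T_iw_i(s)=(x_{i,s}-f(s))/\gamma_i$. For every $s$, we obtain
\begin{align}
|G_i(x_{i,s})-w_i(s)|&\le2\eps&&(i\le K),\label{eq:slab}\\
\big|\tilde\gamma_i\T_iu_i(s)-\tilde\gamma_K\T_Ku_K(s)-\Gamma_{i,s}(x_{i,s},x_{K,s})\big|&\le L\eps&&(i<K),\label{eq:box}
\end{align}
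where the functions $\Gamma_{i,s}$ are determined by the $w_i$ and the rounded objects.

Now fix all of these objects. Conditions \eqref{eq:slab} and \eqref{eq:box} involve only the transitions from $s$, so they are independent across states. Since $G_i(x+t\one)=G_i(x)+t$, condition \eqref{eq:slab} confines $x_{i,s}$ to a subset of $X$ of volume at most $C\eps$. For $i=K$, it has probability at most $L\eps$.

Condition on $\T_K$, and let $i<K$. For each value of $x_{i,s}$, condition \eqref{eq:box} confines $\T_iu_i(s)$ to a cube of side $L\eps$. By Lemma~\ref{lem:density}, the two conditions for agent $i$ have probability at most
\[
L(t_i\eps)^{-m}\cdot C\eps\cdot(L\eps)^m\le L\eps\,t_i^{-m}.
\]
They are conditionally independent for different $i<K$. Multiply over states, and sum over the choices of the $w_i$ and $u_i$, to get
\[
\Big(\frac C\eps\Big)^{Kn}\prod_{i\le K}(3t_i)^n\,\Big(L\eps^K\prod_{i<K}t_i^{-m}\Big)^n\le\Big(L\,t_K\prod_{i<K}t_i^{-(m-1)}\Big)^n.
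\]
The product $\prod_{i<K}t_i^{m-1}$ has $(K-1)(m-1)\ge2$ factors. One of them is $t_1$, and each is at least $t_K\ge1$. The right side is therefore at most $(L/t_1)^n$. Summing over the remaining rounded objects proves \eqref{eq:target}.
\end{proof}

\subsection{Nonparametric identifiability}

Rewards at different states can be compared only if the observed policies connect them. Suppose the states split into two groups whose policies lie in separated regions of $\Delta$. We could then add a vector to $f$ on one group, and to every $\psi_i$ on its region. The following condition excludes this. Fix $\omega\in(0,1/m)$.

\begin{defn}
Let $U$ be a connected union of cells. Agent $i$ \emph{covers} $U$ if, for each cell $D_j$ in this union and each $p\in D_j$, at least $n^\omega$ states satisfy $\pi_i(s)\in D_j$ and $|\pi_i(s)-p|\le n^{-\omega}$.
\end{defn}

Coverage can be checked from the policy. It holds for large $n$ if the policies are spread evenly over $U$, since the number of such states is then of order $n^{1-\omega(m-1)}$.

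\begin{thm}\label{thm:stable}
Assume \eqref{eq:count}. For every $\nu>0$ there are $\beta$ and $\theta$, depending only on $\nu,\omega,m,K,B$, such that the following holds for all large $n$ with probability at least $1-\exp(-n^\omega)$.

Consider any $n^{-\theta}$-explanation with $\|\phi_i\|_{C^\beta}\le1$ and $\tilde\gamma_i\ge1/B$ for all $i$. If agent $i$ covers $U$, there are $\kappa,c\in\rn$ and $b\in\rn^m$ such that
\begin{equation}\label{eq:conclusion}
\begin{aligned}
|\tilde f(s)-\kappa f(s)-b|&\le n^{-\nu}&&\text{whenever }\pi_i(s)\in U,\\
|\phi_i(p)-\kappa\psi_i(p)-b-c\one|&\le n^{-\nu}&&\text{for all }p\in U,\\
|\kappa|\,|\tilde\gamma_i-\gamma_i|&\le n^{-\nu}.
\end{aligned}
\end{equation}
The required size of $n$ does not depend on $f$, $\eta$ or the kernels $\bar\T_i$.
\end{thm}
\begin{proof}
Put $\eps=n^{-\theta}$, $\delta=\eps^{1/4}$, $h=n^{-\omega}$ and $k=\lceil n^\omega\rceil$. Let $\mathcal F$ be the unit ball of $\|\cdot\|_{C^\beta}$, where $\beta\ge2$. The quantities $L$ depend on neither $\theta$ nor $\beta$. We first choose $\theta>4\nu$ so large that $nL\sqrt\eps\to0$ for each of the finitely many $L$ below. We then choose $\beta$ with
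\[
\omega(\beta-1)>\max\{\nu,\ \theta(m-1)\}.
\]
On a compact convex set with nonempty interior in $\rn^{m-1}$, the unit ball of $C^r$ has a uniform $\eps$-net of size $\exp(O(\eps^{-(m-1)/r}))$ \citep[Theorem~2.7.1]{vaart}. Apply this with $r=\beta-1$ to the components of $\phi$ and their first derivatives, on each cell. It gives $\log N(\eps)=o(k)$.

\emph{Value functions.} Apply Lemma~\ref{lem:values} with $\tau=L\eps$, for a sufficiently large $L$, and then Lemma~\ref{lem:algebra}. Outside an event of probability at most $\exp(-2k)$, every bounded $\eps$-explanation satisfies $\osc(v_i-\alpha_iV_i)\le L\eps$ and
\begin{equation}\label{eq:reduced}
\big|\tilde f(s)-\kappa_if(s)-\Phi_i(\pi_i(s),V_i(s))-c_i\one\big|\le L\eps
\end{equation}
for all $i,s$. Here $\Phi_i(p,t)=H_i(p)+\mu_it\one$, and $|\kappa_i|,|\mu_i|\le L$.

\emph{Derivatives.} Call a state $s$ \emph{steep} for agent $i$ if, on some cell containing $\pi_i(s)$, some first partial derivative of $\Phi_i$ has norm at least $\delta$ at $(\pi_i(s),V_i(s))$. Suppose that a set $I$ of $k$ states is steep for $i$.

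Choose $i'\ne i$, and subtract the inequalities \eqref{eq:reduced} for $i$ and $i'$. This removes $\tilde f$ and shows that $|c_i-c_{i'}|\le L$. Round $\phi_i,\phi_{i'}$ and the five numbers $\kappa_i,\kappa_{i'},\mu_i,\mu_{i'},c_i-c_{i'}$ to $\eps$-nets. There are at most $N(\eps)^2(L/\eps)^5\le\exp(k)$ outcomes. Rounding changes $\Phi_i$ and its first derivatives by at most $C\eps\le\delta/2$. The rounded function satisfies
\[
|\Phi_i(\pi_i(s),V_i(s))-z_s|\le L\eps,
\]
where the vectors $z_s$ are determined by the outcome and $\T_{i'}$.

For a fixed outcome, condition on $\T_{i'}$, which is independent of $\T_i$. The second derivatives of $\Phi_i$ are bounded by $L$. Apply Lemma~\ref{lem:level} to each component of $\Phi_i-z_s$, on each cell. For $s\in I$, it confines $(\pi_i(s),V_i(s))$ to a fixed compact set of volume at most $L\eps/\delta^2=L\sqrt\eps$. By Lemma~\ref{lem:joint} and a union bound over $i$, $I$ and the outcome, this has probability at most
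\[
K\,n^k\exp(k)\,(L\sqrt\eps)^k\le\exp(-2k).
\]
We discard both exceptional events, whose total probability is at most $\exp(-n^\omega)$. Every bounded explanation now has fewer than $k$ steep states for each agent.

\emph{Removing the bound on $v_i$.} Consider a bounded explanation and a state which is not steep for $i$. Since $\partial_t\Phi_i=\mu_i\one$, we have $|\mu_i|<\delta$. The identity $\sigma_i(\psi_i(p))=p$ gives $|p-p'|\le C|\psi_i(p)-\psi_i(p')|$ on $D$. The derivative of $\psi_i$ is thus bounded away from zero on each cell. As the derivatives of $\phi_i-\kappa_i\psi_i$ are less than $\delta$ at our state, it follows that
\begin{equation}\label{eq:apriori}
|\kappa_i|+\osc v_i\le C\big(\|\phi_i\|_{C^1}+\delta\big).
\end{equation}
Now take an explanation as in the theorem with $M=\max_i\osc v_i>1$. Dividing $\tilde f,\phi_i,v_i$ by $M$ gives a bounded explanation, for which \eqref{eq:apriori} yields $1\le C(1/M+\delta)$. Hence $M\le2C$ for large $n$. It is therefore enough to prove \eqref{eq:conclusion} for bounded explanations, with errors $o(n^{-\nu})$.

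\emph{Interpolation.} By \eqref{eq:apriori}, $\|H_i\|_{C^\beta}\le C_\beta$, where $C_\beta$ may also depend on $\beta$. Let $g$ be a first partial derivative of a component of $H_i$, on a cell $D_j$ of $U$. By coverage, every point of $D_j$ is within $h$ of a point of $D_j$ where $|g|<\delta$.

Norms on a finite-dimensional space are equivalent. There is therefore a constant $A\ge1$, depending on $\beta$ and $D_j$, such that every polynomial $P$ of degree at most $\beta-2$ has Lipschitz constant at most $A\sup_{D_j}|P|$ on the $1$-neighborhood of $D_j$.

Fix $p\in D_j$, and put $\rho=2Ah<1$ and $D'=p+\rho(D_j-p)\subset D_j$. Let $P$ be the Taylor polynomial of $g$ at $p$, of degree $\beta-2$. By scaling, $P$ has Lipschitz constant at most $(A/\rho)\sup_{D'}|P|$ on the $\rho$-neighborhood of $D'$. Compare each point of $D'$ with a nearby point where $|g|<\delta$, and use Taylor's theorem. This gives
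\[
\sup_{D'}|P|\le\delta+C_\beta\rho^{\beta-1}+\tfrac12\sup_{D'}|P|.
\]
Since $g(p)=P(p)$, we conclude that $|g|\le C_\beta(\delta+h^{\beta-1})=o(n^{-\nu})$ on $D_j$.

The function $H_i$ is continuous, and $U$ is a connected finite union of convex cells. Hence $H_i$ is within $o(n^{-\nu})$ of a constant vector $b'$ on $U$. Take $\kappa=\kappa_i$, $b=b'+c_i\one$ and $c=-c_i$. This gives the second line of \eqref{eq:conclusion}. The first follows from \eqref{eq:reduced} and $|\mu_i|<\delta$. The third follows from $\kappa_i(\gamma_i-\tilde\gamma_i)=\tilde\gamma_i\mu_i$.
\end{proof}

\begin{rmk}
The values $\kappa=0$ and $\kappa<0$ correspond to the indifferent and anti-rational planners of \citet{armstrong}. They appear because explanations need not satisfy Definition~\ref{def:model}(ii). If $\langle p-p',\phi_i(p)-\phi_i(p')\rangle$ exceeds a fixed positive constant for some $p,p'\in U$, then \eqref{eq:conclusion} bounds $\kappa$ below by a positive constant. Thus, among recursive planners, asking for a smooth rule which favors better actions is enough to separate the planner from the reward. No simplicity is required of the reward itself.
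\end{rmk}

Because Theorem~\ref{thm:stable} allows inexact explanations, it also applies to estimated policies and kernels.

\begin{coro}\label{cor:alg}
In Theorem~\ref{thm:stable}, suppose also that each $\psi_i$ is smooth on $\Delta$ and $\gamma_i\ge1/B$. Fix $U$. For each agent, suppose we see $\lceil n^{2\theta+6}\rceil$ independent actions at each state, and as many transitions from each state--action pair. By solving polynomially many linear programs of polynomial size, we can compute an explanation with the following property. For large $n$, with probability at least $1-2\exp(-n^\omega)$, if agent $1$ covers $U$ then \eqref{eq:conclusion} holds for $i=1$, with $\kappa$ bounded below by a positive constant.
\end{coro}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-\exp(-n)$, all empirical frequencies are within $n^{-\theta-2}$ of the truth. Let each component of $\phi_i$ be a combination of $\cos\langle z,p\rangle$ and $\sin\langle z,p\rangle$, with $z\in\mathbb Z^{m-1}$ and $|z|\le n$. Require the absolute coefficients, weighted by $(1+|z|)^\beta$, to sum to at most one. This ensures $\|\phi_i\|_{C^\beta}\le1$.

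Fix distinct $p,p'\in U$. For each $(\tilde\gamma_i)$ in a grid of mesh $n^{-\theta-1}$ in $[1/B,1]^K$, maximize $\langle p-p',\phi_1(p)-\phi_1(p')\rangle$. The further constraints are $|v_i|\le1$ and the empirical version of \eqref{eq:explanation}, with tolerance $n^{-\theta}/2$. Each of these problems is a linear program, and we output the best solution found. Empirical and true residuals differ by $O(n^{-\theta-1})$, so Theorem~\ref{thm:stable} applies to the output.

Each $\psi_i|_D$ has a smooth periodic extension, whose Fourier coefficients decay faster than any power. Truncate its Fourier series, round $\gamma_i$ to the grid, and multiply $f$, the truncated $\psi_i$ and the $V_i$ by one small positive constant. For large $n$ this is feasible. The optimum, and hence $\kappa$, is therefore bounded below by a positive constant.
\end{proof}

\begin{rmk}
The exponents in these results are large, and we make no claim of practical efficiency. The perturbation \eqref{eq:perturb} may be very small, but it has full support. Our proof does not cover perturbations confined to a sparse transition graph.
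\end{rmk}

\subsection{Exact identifiability and the number of environments}

By Lemma~\ref{lem:joint} and independence of the kernels, the $Kn$ vectors $\pi_i(s)$ are almost surely distinct. Proposition~\ref{prop:obstruction} then shows that the errors in Theorem~\ref{thm:stable} cannot be zero, even for exact explanations. They do vanish for parametric families, and the number of parameters may be proportional to $n$.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:count}, that each $\psi_i$ is real analytic, and that no $G_i\circ f$ is constant. Let $(\vartheta,p)\mapsto\phi^\vartheta(p)$ be real analytic on $\rn^\ell\times\Delta$, with $n>K(\ell+3)+1$. For Lebesgue almost every $(\T_1,\dots,\T_K)$, every exact explanation with $\phi_i=\phi^{\vartheta_i}$ satisfies
\[
\tilde f=\kappa f+b,\qquad\phi_i=\kappa\psi_i+b+c_i\one\ \text{ on }\Delta,\qquad\kappa(\tilde\gamma_i-\gamma_i)=0,
\]
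for some $\kappa,c_i\in\rn$ and $b\in\rn^m$. If $\phi_1$ is an advantage map, then $\kappa>0$.
\end{thm}
\begin{proof}
Take $\eta=1$ and keep $n$ fixed. By countable additivity, we may fix $j$ and assume $|\vartheta_i|\le j$, $\osc v_i\le j$ and $\tilde\gamma_i\ge1/j$. Choose $B\ge j$ large enough for the standing assumptions, and use a single cell. After division by a fixed constant, these explanations are bounded, for a class with $N(\eps)=O(\eps^{-\ell})$. In Lemma~\ref{lem:values}, let $\eps\to0$ and then $\tau\to0$. Almost surely, every such explanation has $v_i-\alpha_iV_i$ constant, with $|\alpha_i|\le L$. Thus \eqref{eq:reduced} holds with right side zero.

Suppose some $\Phi_i$ is not constant on $\Delta\times\rn$. Subtracting the identity for another agent $i'$ gives $\Phi_i(\pi_i(s),V_i(s))=z_s$, as before. A nonconstant analytic function on a connected domain has only zeros of finite order. For each $s$, some partial derivative of a component of $\Phi_i-z_s$, possibly of order zero, therefore vanishes at $(\pi_i(s),V_i(s))$ and has nonzero gradient there.

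There are countably many choices of these derivatives and of a positive rational lower bound for their gradients, so we may fix them. Round $\vartheta_i,\vartheta_{i'}$, and the same five numbers as before, to accuracy $\eps$. By Lemmas~\ref{lem:level} and~\ref{lem:joint}, with $I=\ST$, the probability of this case is $O(\eps^{-2\ell-5}\eps^n)$. This tends to zero with $\eps$.

Almost surely, then, each $\mu_i$ is zero and each $H_i$ is constant. So $\tilde f-\kappa_if$ is constant for all $i$. Since $f$ is not constant, the $\kappa_i$ agree, and the three identities follow from Lemma~\ref{lem:algebra}. Finally, every advantage map satisfies $\langle p-p',\psi(p)-\psi(p')\rangle>0$ for $p\ne p'$, which gives $\kappa>0$.
\end{proof}

\begin{rmk}
If the true and competing models treat the actions symmetrically, their advantage maps at the uniform distribution are multiples of $\one$. Then so is $b$, and the reward is identified up to a positive affine transformation.
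\end{rmk}

Condition \eqref{eq:count} excludes only $K=1$, where nothing is identified, and $K=m=2$. Both theorems fail in the latter case as well.

\begin{prop}
Let $K=m=2$, and fix $\tilde\gamma\in(0,1)$. For almost every pair of kernels, the pairs $(\phi_1,\phi_2)$ which belong to an exact explanation with $\tilde\gamma_1=\tilde\gamma_2=\tilde\gamma$ form a linear space of codimension at most one.
\end{prop}
\begin{proof}
We need $\phi_1(\pi_1)-\phi_2(\pi_2)$ to lie in the range of the linear map
\[
(v_1,v_2)\mapsto(\tilde\gamma\T_1v_1-v_1\one)-(\tilde\gamma\T_2v_2-v_2\one)
\]
from $\rn^{2n}$ to $\rn^{2n}$. Consider kernels which agree under action $1$, while under action $2$ the first stays put and the second follows a cycle through all states. In the null space, action $1$ forces $v_1=v_2$, and action $2$ then forces them to be constant. Some minor of order $2n-1$ is therefore a nonzero polynomial in the kernels. The rank is at least $2n-1$ almost everywhere.
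\end{proof}

In particular, we can take $\tilde\gamma\ne\gamma_1$, $\phi_2=0$ and $\phi_1(p)=p_1y$, for some $y\in\rn^2$ with $|y|=1$. For large $n$, the last two lines of \eqref{eq:conclusion} cannot then both hold.

\section{A continuous state problem}\label{sec:cube}

On a continuum of states, identification can be exact among all behavioral models. Let $\ST=[0,1]^d$. We consider kernels with strictly positive densities $\T(y|s,a)$ which are smooth on $\ST\times\ST$, with the $C^\infty$ topology. They form a Baire space. A property is \emph{generic} if it holds on a countable intersection of dense open sets.

Let $K=2$ and let $f$ be smooth, with neither $G_i\circ f$ constant. The behavioral models are arbitrary. Each $Q_i$ is smooth, and we write
\[
q_i=(Q_{i,a}-Q_{i,m})_{a<m}:\ST\to\rn^{m-1},\qquad q=(q_1,q_2).
\]
Both $\pi_i$ and $V_i-Q_{i,m}$ are locally Lipschitz functions of $q_i$. The unknown behavioral models therefore enter through the linear space
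\[
\Sigma(q)=\{g_1\circ q_1+g_2\circ q_2:\ g_1,g_2:\rn^{m-1}\to\rn\text{ bounded and Lipschitz}\}.
\]
When $d\ge m$, the functions $g_i$ have fewer variables than the state, and this space is small.

\begin{lem}\label{lem:hilbert}
Let $d\ge m$, let $q$ be any smooth pair, and let $O$ be a nonempty open subset of $(0,1)^d$. Then $C_c^\infty(O)$ contains infinitely many functions which are linearly independent modulo $\Sigma(q)$.
\end{lem}
\begin{proof}
Choose $r$ with $\binom{r+d}{d}>2\binom{r+m-1}{m-1}$. For a multi-index $\iota$ of order at most $r$, the chain rule gives
\[
\partial^\iota(g\circ q_i)=\sum_{\iota'}c^i_{\iota\iota'}\cdot(\partial^{\iota'}g)\circ q_i.
\]
The sum is over multi-indices of order at most $r$, and the smooth coefficients do not depend on $g$. The matrix with rows $\iota$ and columns $(i,\iota')$ has more rows than columns. Near a point of $O$ where its rank is maximal, the rank is constant. On some open $O'\subset O$, there is therefore a smooth nowhere vanishing vector $(a_\iota)$ with $\sum_\iota a_\iota c^i_{\iota\iota'}=0$ for all $i,\iota'$.

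On $O'$, the operator $\Lambda=\sum_\iota a_\iota\partial^\iota$ annihilates $g\circ q_i$ for all smooth $g$. By uniform approximation, it annihilates $\Sigma(q)$ in the sense of distributions. Every ball in $O'$ supports a smooth $\chi$ with $\Lambda\chi\ne0$. Taking infinitely many disjoint balls proves the claim.
\end{proof}

We can also perturb the action values freely by perturbing the kernel.

\begin{lem}\label{lem:open}
The map $\T_i\mapsto Q_i$ into $C^\infty(\ST;\rn^m)$ is continuous and open.
\end{lem}
\begin{proof}
We drop the index $i$. By contraction, $V$ depends continuously on $\T$ in the uniform norm. Differentiating under the integral gives continuity of $Q$.

By \eqref{eq:osc}, the continuous function $V$ is not constant. Choose a smooth $\zeta$ with $\int\zeta=0$ and $\int\zeta V\ne0$. For $Q'$ near $Q$, put $V'=G(Q')$ and
\[
\T'(y|s,a)=\T(y|s,a)+\frac{Q'_a(s)-f_a(s)-\gamma(\T V')_a(s)}{\gamma\int\zeta V'}\,\zeta(y).
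\]
Then $\T'\to\T$ as $Q'\to Q$, so $\T'$ is an admissible kernel for $Q'$ close to $Q$. It satisfies $Q'=f+\gamma\T'V'$, so its action value function is $Q'$.
\end{proof}

Fix an action $a$ for which $f_a$ is not constant. The next lemma gives the three conditions which replace the value-distinguishing condition of \citet{cao}.

\begin{lem}\label{lem:generic}
If $d\ge m$, the following properties hold for generic $(\T_1,\T_2)$.
\begin{enumerate}[label=(\roman*)]
\item If $u_1,u_2\in L^2(\ST)$ and $\sum_i\big((\T_iu_i)_1-(\T_iu_i)_m\big)\in\Sigma(q)$, then $u_i\in\operatorname{span}(1,V_i)$ for both $i$.
\item The functions $f_a$, $Q_{1,m}$ and $Q_{2,m}$ are linearly independent modulo $\Sigma(q)$.
\item If $g_1\circ q_1=g_2\circ q_2$, with $g_1,g_2$ bounded and Lipschitz, then this function is constant.
\end{enumerate}
\end{lem}
\begin{proof}
Call $g$ \emph{$j$-bounded} if its uniform norm and Lipschitz constant are at most $j$. By the Arzel\`a--Ascoli theorem, such functions are compact under locally uniform convergence.

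(i) Let $\Pi_i$ be the orthogonal projection of $L^2$ onto $\{1,V_i\}^\perp$. It depends continuously on $\T_i$, since $V_i$ is never constant. Fix a dense sequence $(\zeta_k)$ in $L^2$. After scaling a counterexample, any pair for which (i) fails lies in one of the following countably many sets. The set $F_{i,k,j}$ consists of pairs for which the sum in (i) equals $g_1\circ q_1+g_2\circ q_2$, for some $j$-bounded $g_1,g_2$ and some $u_1,u_2$ of norm at most $j$ with $\langle u_i,\Pi_i\zeta_k\rangle=1$. Each such set is closed, by compactness of the $g$'s and weak compactness of the $u$'s. We show that it has empty interior.

Every nonempty open set contains a pair of kernels of finite rank: approximate the densities by polynomials, and divide by their integrals in $y$. For such a pair, the sums in (i) range over a finite-dimensional space $Y$. By Lemma~\ref{lem:hilbert}, there is a smooth $\chi\notin\Sigma(q)+Y$. Smooth functions are dense in $\{1,V_i\}^\perp$, since this is a closed subspace of finite codimension. Choose one, $\zeta$, with $\|\zeta-\Pi_i\zeta_k\|_{L^2}<1/j$.

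Add $t\chi(s)\zeta(y)$ to $\T_i(y|s,1)$, for small $t\ne0$. The result is an admissible kernel with the same $V_i$, $Q_i$ and $\Pi_i$. The sum in (i) changes by $t\langle\zeta,u_i\rangle\chi$. It can now belong to $\Sigma(q)$ only if $\langle\zeta,u_i\rangle=0$. For $\|u_i\|_{L^2}\le j$, this gives $|\langle u_i,\Pi_i\zeta_k\rangle|<1$. The perturbed pair is thus outside $F_{i,k,j}$.

Properties (ii) and (iii) depend only on $(Q_1,Q_2)$. By Lemma~\ref{lem:open}, it suffices to show that they are generic among all smooth pairs $(Q_1,Q_2)$. Normalize a counterexample to have a unit coefficient vector in (ii), or oscillation one in (iii). The pairs admitting such a counterexample with $j$-bounded $g_1,g_2$ form a closed set. We therefore need only prove that each property holds on a dense set.

(ii) We first arrange that $f_a\notin\Sigma(q)$. Suppose $f_a\in\Sigma(q)$. Near an interior point where $\nabla f_a\ne0$, take a chart $O$ whose first coordinate is $f_a$. By Lemma~\ref{lem:hilbert}, there is $\chi\in C_c^\infty(O)\setminus\Sigma(q)$. For small $t\ne0$, adding $t\chi$ to the first coordinate defines a diffeomorphism $\Theta$ of $\ST$, close to the identity, with $f_a\circ\Theta=f_a+t\chi\notin\Sigma(q)$. Hence $f_a\notin\Sigma(q\circ\Theta^{-1})$, and we replace each $Q_i$ by $Q_i\circ\Theta^{-1}$.

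Next choose smooth $\chi_1,\chi_2$ which are independent modulo $\Sigma(q)+\operatorname{span}(f_a,Q_{1,m},Q_{2,m})$. Adding $t\chi_i\one$ to $Q_i$ leaves $q$ unchanged, and gives (ii) for every $t\ne0$.

(iii) Let $q_1,q_2$ be polynomial maps of degree at most $r$, where $r\ge m$. Define vector fields by
\[
X_iu=\det\frac{\partial(u,q_{i,1},\dots,q_{i,m-1})}{\partial(s_1,\dots,s_m)}.
\]
Put $Y_0=X_2$ and $Y_{l+1}=[X_1,Y_l]$. All these fields lie in the span of $\partial_1,\dots,\partial_m$. Let $J$ be the determinant of $X_1,Y_0,\dots,Y_{m-2}$ in this basis. It is a polynomial in $s$ and the coefficients of $q$.

For $q_{1,l}=s_{l+1}$ and $q_{2,l}=s_{l+1}-s_1^l$, we have
\[
X_1=\partial_1,\qquad X_2=\partial_1+\sum_{l=1}^{m-1}l\,s_1^{l-1}\partial_{l+1}.
\]
At $s=0$, this gives $Y_0=\partial_1+\partial_2$ and $Y_l=(l+1)!\,\partial_{l+2}$ for $1\le l\le m-2$, so $J(0)\ne0$. Therefore, for $q$ outside a proper algebraic set, $J$ is nonzero at almost every $s$.

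For such $q$, let $u=g_1\circ q_1=g_2\circ q_2$. Approximating $g_i$ by smooth functions shows that $X_1u=X_2u=0$ in the sense of distributions. Hence $Y_lu=0$ for all $l$. Since $u$ is Lipschitz and $J\ne0$ almost everywhere, $\partial_1u=0$ almost everywhere. Permute the coordinates, excluding finitely many further proper algebraic sets, to get the same for every $\partial_lu$. Thus $u$ is constant. The remaining polynomial pairs, over all $r$, are dense in $C^\infty$.
\end{proof}

\begin{thm}\label{thm:cube}
Consider two agents on $[0,1]^d$ with a common smooth reward $f$, arbitrary discount factors in $(0,1)$ and arbitrary behavioral models, such that neither $G_i\circ f$ is constant. If $d\ge m$, the following holds for generic $(\T_1,\T_2)$.

Suppose the same policies are generated by two agents with a common continuous reward $\tilde f$, discount factors $\tilde\gamma_i\in(0,1)$, and behavioral models with advantage maps $\tilde\psi_i$. Then there are $\kappa>0$, $b\in\rn^m$ and $c_i\in\rn$ such that
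\[
\tilde\gamma_i=\gamma_i,\qquad\tilde f=\kappa f+b,\qquad\tilde\psi_i=\kappa\psi_i+b+c_i\one\ \text{ on }\pi_i(\ST).
\]

Conversely, if $d<m$, there are entropy-regularized agents satisfying these assumptions for which the conclusion fails on a nonempty open set of pairs of kernels.
\end{thm}
\begin{proof}
Let $d\ge m$. Take kernels as in Lemma~\ref{lem:generic} for which $q_1$ is not constant; by Lemma~\ref{lem:open}, this is also generic. Let $v_i$ be the value functions of the competing agents, which are continuous. Lemma~\ref{lem:inversion} gives
\[
\tilde f=\tilde\psi_i(\pi_i)-\tilde\gamma_i\T_iv_i+v_i\one,\qquad i=1,2.
\]
Each component of $\tilde\psi_i(\pi_i)$ is a Lipschitz function of $q_i$ on the compact set $q_i(\ST)$, and so belongs to $\Sigma(q)$. Subtract the two equations, and then subtract component $m$ from component $1$. Property (i), with $u_1=\tilde\gamma_1v_1$ and $u_2=-\tilde\gamma_2v_2$, shows that $v_i-\alpha_iV_i$ is constant for some $\alpha_i$. This holds almost everywhere, and so everywhere by continuity. By Lemma~\ref{lem:algebra}, for some constants $c'_i$,
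\begin{equation}\label{eq:cubereduced}
\tilde f=\kappa_if+H_i(\pi_i)+\mu_iV_i\one+c'_i\one,\qquad i=1,2.
\end{equation}

Subtract again, take component $a$, and recall that $V_i-Q_{i,m}\in\Sigma(q)$. We find
\[
(\kappa_1-\kappa_2)f_a+\mu_1Q_{1,m}-\mu_2Q_{2,m}\in\Sigma(q).
\]
By (ii), $\kappa_1=\kappa_2=:\kappa$ and $\mu_1=\mu_2=0$. Now \eqref{eq:cubereduced} gives $H_1(\pi_1)+c'_1\one=H_2(\pi_2)+c'_2\one$. By (iii), both sides equal a constant vector $b$. This proves the formulas for $\tilde f$ and $\tilde\psi_i$, with $c_i=-c'_i$.

For distinct $p,p'\in\pi_1(\ST)$, we have
\[
\langle p-p',\tilde\psi_1(p)-\tilde\psi_1(p')\rangle=\kappa\,\langle p-p',\psi_1(p)-\psi_1(p')\rangle.
\]
Both inner products are positive, so $\kappa>0$. Then $\kappa(\gamma_i-\tilde\gamma_i)=\tilde\gamma_i\mu_i=0$ gives $\tilde\gamma_i=\gamma_i$.

Now let $d<m$. Take $\psi_i=\log$ and $\gamma_1=\gamma_2=\gamma$. Let $f_l(s)=Ms_1+s_l$ for $l\le d$, and $f_l(s)=Ms_1$ for $l>d$, where $M>0$. Let every transition density be uniform, except that $\T_2(y|s,1)=\frac12+y_1$. Then
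\[
q_1(s)=(s,0,\dots,0),\qquad q_2(s)=q_1(s)+(z,0,\dots,0),\qquad z=\gamma\int(y_1-\tfrac12)V_2(y)\,dy.
\]
The function $V_2(y)-My_1$ has oscillation at most one, so $z\ge\gamma(M/12-1)$. For large $M$ this exceeds one, and $q_1,q_2$ are embeddings with disjoint images. This persists under small $C^1$ perturbations of $q$. By Lemma~\ref{lem:open}, it therefore holds on an open set of pairs of kernels. On this set, Proposition~\ref{prop:obstruction} shows that neither the reward nor the discount factors are identified.
\end{proof}

The only ambiguity left is \eqref{eq:symmetry}, which no change of environment could resolve. We can therefore predict behavior in new environments, as long as it stays within the range of action distributions already seen.

\begin{coro}
Let $d\ge m$, and take generic kernels and competing agents as in Theorem~\ref{thm:cube}. In any further environment where the policy of agent $i$ takes values in $\pi_i(\ST)$, competing agent $i$ has the same policy.
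\end{coro}
\begin{proof}
Let $(\pi,V)$ be the true policy and value function there. Then $\pi$ and $\kappa V-c_i/(1-\gamma_i)$ satisfy the equation of Lemma~\ref{lem:inversion} for the competing agent.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:cube} includes binary choice with two environments. This differs from the finite case because integration against a smooth density is a compact operator, so competing value functions can absorb much less. Genericity here is topological, and we do not claim a stability estimate. In all three theorems, the exceptional set of environments may depend on the true agents, but not on the competing explanation.
\end{rmk}

\end{document}
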